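# A Square-Root Threshold for Generalization from One Structured Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast dependence must decay over a bounded-degree graph for collectively stable predictors to generalize from one example. London, Huang, Taskar and Getoor conjectured that geometric decay is enough. We show that, for maximum degree $\Delta$, there is an all-or-nothing threshold at the rate $1/\sqrt{\Delta-1}$. Every faster decay gives a PAC-Bayes bound of the same order as for independent variables. For every slower decay, we construct binary inputs with strong spatial mixing, and a stable predictor whose average loss is essentially a coin flip between 0 and 1, however large the example.

## 1 Introduction

A structured predictor is often trained on one large example, such as a network or an image. London et al. [16, 17] explained when this can succeed. If each input variable has a bounded total effect on the prediction, a property called *collective stability*, then $m$ examples of size $n$ give a generalization gap of order $1/\sqrt{mn}$, multiplied by a measure of the dependence within an example. The guarantee is useful only if that multiplier is small. They conjectured that it is bounded on every bounded-degree graph whose mixing coefficients decay geometrically with distance [17, Section 2.2].

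The difficulty is that the number of variables at distance $r$ can also grow geometrically, like $(\Delta-1)^r$. Martingale and coupling inequalities [5, 14] add up the influence of one variable on all the others, so they handle coefficients of order $\rho^r$ when $\rho<1/(\Delta-1)$. Later bounds for structured prediction retain a dependency norm as a parameter [3, 15]. Other learning guarantees treat losses that involve one variable at a time [1, 10]. For Markov fields on lattices, where growth is polynomial, exponential strong spatial mixing is known to imply concentration [6]. We know of no earlier result that decides the range $1/(\Delta-1)\le\rho<1$ for general graphs.

We resolve the conjecture by locating a threshold inside this range. For $\rho<1/\sqrt{\Delta-1}$, the PAC-Bayes bound holds with a constant independent of $n$, even though the sum of the coefficients may diverge. No Markov, stationarity or positivity assumption is needed. For $\rho>1/\sqrt{\Delta-1}$, generalization from one example can fail completely, even for one fixed hypothesis. There is no interval of decay rates in which the worst-case gap vanishes more slowly than $1/\sqrt n$.

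Both results compare decay with the square root of volume, and so they also give the critical exponent on grids. A square-summability threshold is known in the different problem of uniqueness for one-sided chains [2, 13]. For Markov random fields, our positive result gives a general condition under which strong spatial mixing implies spectral independence, an implication asked about by Peters et al. [18].

## 2 Preliminaries

An example is $\mathbf Z=(Z_i)_{i=1}^n$, where $Z_i=(X_i,Y_i)$, with law $\mathbb P$. The indices, or *sites*, are the vertices of a connected graph $G$. Each $Z_i$ lies in a finite set, whose size appears in none of our bounds. A hypothesis $h$ maps $\mathbf X$ to predictions $h_1(\mathbf X),\dots,h_n(\mathbf X)$. For independent examples $\hat{\mathbf Z}=(\mathbf Z^{(l)})_{l=1}^m$, let

$$L(h,\hat{\mathbf Z})\triangleq\frac1{mn}\sum_{l=1}^m\sum_{i=1}^n\ell\big(Y_i^{(l)},h_i(\mathbf X^{(l)})\big),\qquad \overline L(h)\triangleq\mathbb E\,L(h,\hat{\mathbf Z}).$$

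Replacing $h$ by a distribution $\hat{\mathbb H}$ denotes an average over $h\sim\hat{\mathbb H}$.

### 2.1 Collective Stability

We use the assumptions of [17].

**Definition 1.** A hypothesis has *uniform collective stability* $\beta$ if changing one input changes its output by at most $\beta$ in the 1-norm. A loss is *$(M,\lambda)$-admissible* if changing the label changes it by at most $M$, and it is $\lambda$-Lipschitz in the prediction with respect to the 1-norm.

Under these assumptions, $L(h,\cdot)$ is $(M+\lambda\beta)/(mn)$-Lipschitz in the Hamming distance [17, Lemma 1].

### 2.2 Statistical Tools

A *pinning* $\sigma$ is an assignment of values, of positive probability, to some of the sites. Let $\mathbf Z_{\ge r}(i)$ denote the variables at graph distance at least $r$ from $i$. The conjecture in [17] is stated informally. We formalize it with the coefficients of Kontorovich and Ramanan [14], using distance in place of time. Since a graph has no distinguished past, we allow any pinning.

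**Definition 2.** The *mixing coefficient* at distance $r$ is

$$\theta(r)\triangleq\max\big\|\mathbb P(\mathbf Z_{\ge r}(i)\mid\sigma,Z_i=z)-\mathbb P(\mathbf Z_{\ge r}(i)\mid\sigma,Z_i=z')\big\|_{\rm TV}.$$

The maximum is over pinnings $\sigma$, unpinned sites $i$, and values $z,z'$ that are possible given $\sigma$.

*Strong spatial mixing* is measured by $\epsilon(r)$, the largest total variation distance between $\mathbb P(Z_i\mid\sigma,\omega)$ and $\mathbb P(Z_i\mid\sigma,\omega')$, over all $\sigma$, $i$ and possible values $\omega,\omega'$ of $\mathbf Z_{\ge r}(i)$. If every nonzero conditional probability of a single variable is at least $b$, Bayes' rule gives

$$\theta(r)\le\epsilon(r)/b.\tag{1}$$

**Definition 3.** The *coupling constant* is

$$W\triangleq\sup\big|\mathbb E[f\mid\sigma,Z_i=z]-\mathbb E[f\mid\sigma,Z_i=z']\big|,$$

over the same $\sigma,i,z,z'$ and all $f$ that are 1-Lipschitz in the Hamming distance.

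By Kantorovich duality, the two conditional laws can be coupled with at most $W$ expected disagreements. Boundedness of $W$ is called *coupling independence* [8]. It is an ordering-free counterpart of a bounded row sum in the coupling matrix of Chazottes et al. [5], whose lattice example motivated the conjecture.

The conjecture has to be read in terms of such couplings. Suppose instead that entry $(i,j)$ of the matrix measures the influence of position $i$ on all positions from $j$ onward. In any ordering, some edge spans at least $(n-1)/\mathrm{diam}(G)$ positions. For a ferromagnetic Ising model of any fixed strength, that many entries of one row are bounded away from zero.

## 3 PAC-Bayes Bounds

We first state the bound and then its converse. All proofs are in the appendices.

**Theorem 1.** *Fix $\Delta\ge3$, $C\ge1$ and $0<\rho<1/\sqrt{\Delta-1}$. There is a constant $W_0=W_0(\Delta,C,\rho)$ such that $W\le W_0$ whenever $G$ has degree at most $\Delta$ and $\theta(r)\le C\rho^r$ for all $r$.*

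*In that case, let every $h\in\mathcal H$ have uniform collective stability $\beta$, let $\ell$ be $(M,\lambda)$-admissible, and fix a prior $\mathbb H$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ examples, every posterior $\hat{\mathbb H}$ satisfies*

$$\big|\overline L(\hat{\mathbb H})-L(\hat{\mathbb H},\hat{\mathbf Z})\big|\le W_0\,(M+\lambda\beta)\sqrt{\frac{\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta}{mn}}.\tag{2}$$

The proof bounds $W$ in terms of itself. A Lipschitz function can vary by $B$ over a ball of $B$ sites, but its fluctuations there are only of order $W\sqrt B$. Charging each mixing coefficient for the fluctuations gives $W\le\text{const}+W/2$.

**Theorem 2.** *Fix $\Delta\ge3$ and $1/\sqrt{\Delta-1}<\rho<1$. There are constants $C,\beta$ such that the following holds for infinitely many $n$. There exist a graph on $n$ sites with degree at most $\Delta$, laws $\mathbb P_0,\mathbb P_1$ with $X_i\in\{\pm1\}$ and $Y_i=0$, and a hypothesis $h:\{\pm1\}^n\to\{0,1\}^n$ with uniform collective stability $\beta$, such that:*

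1. *Under every mixture $\mathbb P_\alpha=(1-\alpha)\mathbb P_0+\alpha\mathbb P_1$, all conditional probabilities of an unpinned $X_i$ lie in $[1/4,3/4]$, and $\theta(r),\epsilon(r)\le C\rho^r$ for all $r$.*
2. *For the 0-1 loss on one example, $\mathbb P_0\{L(h,\mathbf Z)=0\}\ge0.98$ and $\mathbb P_1\{L(h,\mathbf Z)=1\}\ge0.98$.*

Under $\mathbb P_{1/2}$, the risk of $h$ is at least $0.49$. Yet with probability at least $0.49$, it makes no error on the training example. Hence no choice of ordering or dependency matrix can give a vanishing bound under these assumptions.

Model selection fails as well. The laws $\mathbb P_{1/4}$ and $\mathbb P_{3/4}$ are within total variation distance $1/2$. Under one of them, any rule that selects from $\{h,1-h\}$ using one example has excess risk at least $0.46$ with probability at least $1/4$.

The construction is hierarchical. A block of sites hides a symbol in a random codeword and gives one coordinate to each of its sub-blocks, as in secret sharing [19] and concatenated coding [12]. Changing the top symbol then requires changing a constant fraction of the inputs. This alone would violate mixing, because once enough sub-blocks are observed, the next one reveals the symbol abruptly.

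We therefore place a latent integer between the symbol and its codeword, and leak that integer through a very small bias. Any pinning rich enough to attack the code has already located the integer, and the codeword then says almost nothing more about the symbol. The main work is to enforce this for all pinnings and all scales with one bit per site. The idea that a hierarchy can forget its origin locally and still resist coupling goes back to Vershik's nonstandard filtrations [20].

These fields are not Markov on $G$. The threshold for $W$ is nevertheless exact among Markov fields too.

**Proposition 3.** *For every $\Delta\ge3$, there are Ising models on trees of degree at most $\Delta$ with $\theta(r)\le2(\Delta-1)^{-r/2}$ and arbitrarily large $W$.*

Thus geometric decay forces $W$ to be bounded if and only if $\rho<1/\sqrt{\Delta-1}$. We do not determine the generalization rate exactly at the threshold, or whether the complete failure in Theorem 2 can occur for Markov fields.

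## 4 Application to Grids and Markov Random Fields

On a $d$-dimensional grid, summing coefficients of order $r^{-\kappa}$ over all sites requires $\kappa>d$. The correct exponent is half of this.

**Corollary 4.** *Let $G$ be a cube in $\mathbb Z^d$. If $\theta(r)\le Cr^{-\kappa}$ for $r\ge1$ and $\kappa>d/2$, then Equation 2 holds with $W_0=W_0(d,C,\kappa)$. If $\kappa<d/2$, then Theorem 2 holds on such cubes with $Cr^{-\kappa}$ in place of $C\rho^r$.*

Theorem 1 also has consequences for inference. Fix a label set, strictly positive vertex and edge potentials, and a degree bound. The resulting pairwise Markov random fields have conditional probabilities bounded away from zero. For such fields, bounded $W$ implies bounded total influence, and hence spectral independence. Spectral independence implies that the Gibbs sampler mixes in $O(n\log n)$ steps [9]. Bounded $W$ also gives a deterministic fully polynomial approximation scheme for the partition function [7, Theorem 4]. Combining these results with Equation 1 and Theorem 1 gives the following.

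**Corollary 5.** *Consider any family of such fields with degree at most $\Delta\ge3$ and $\epsilon(r)\le C\rho^r$, where $\rho<1/\sqrt{\Delta-1}$. The family is coupling independent and spectrally independent, its Gibbs sampler mixes in $O(n\log n)$ steps, and its partition functions admit a deterministic fully polynomial approximation scheme.*

## A Proof of Theorem 1

We prove a criterion that applies to any graph.

**Lemma 6.** *Let $0=r_0<r_1<\cdots$ be integers. Suppose that $\theta(r_j)\le\theta_j\in(0,1]$, and that at most $B_j$ sites lie at distance less than $r_{j+1}$ from any site. If, for some $j_0$,*

$$\sum_{j\ge j_0}\theta_j\sqrt{2B_j\ln(4/\theta_j)}\le\frac12,\tag{3}$$

*then $W\le2\sum_{j<j_0}\theta_jB_j$.*

*Proof.* Fix $\sigma,i,z\ne z'$ and $f$ as in Definition 3. Let $\mu$ be the equal mixture of the two conditional laws. Set $\xi=1$ when $Z_i=z$ and $\xi=-1$ when $Z_i=z'$. Define

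$$\xi_j\triangleq\mathbb E_\mu[\xi\mid\mathbf Z_{\ge r_j}(i)],\qquad U_j\triangleq\xi_j-\xi_{j+1}.$$

Since $\xi_0=\xi$ and $\xi_j=0$ for large $j$,

$$\mathbb E[f\mid\sigma,Z_i=z]-\mathbb E[f\mid\sigma,Z_i=z']=2\,\mathbb E_\mu[\xi f]=2\sum_j\mathbb E_\mu[U_jf].\tag{4}$$

Fix $j$, and condition $\mu$ on $\mathbf Z_{\ge r_{j+1}}(i)=\omega$. Write $\mathbb E_\omega$ for the resulting expectation and $p$ for the resulting probability of $\xi=1$. We have $\mathbb E_\omega U_j=0$ and $|U_j|\le2$. If $p\in\{0,1\}$, then $U_j=0$. Otherwise, Bayes' rule and Definition 2, applied to the pinning $(\sigma,\omega)$, give

$$e\triangleq\mathbb E_\omega|U_j|\le4p(1-p)\,\theta(r_j)\le\theta_j.$$

At most $B_j$ sites remain free, so $f$ ranges over an interval of length at most $B_j$. Hence

$$2\,|\mathbb E_\omega[U_jf]|\le\theta_jB_j.\tag{5}$$

For a second estimate, reveal the free sites one at a time, starting with $i$. By Definition 3, each increment of the Doob martingale of $f$ has conditional range at most $W$. By Hoeffding's lemma, $\tilde f\triangleq f-\mathbb E_\omega f$ therefore satisfies

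$$\mathbb E_\omega\exp(u|\tilde f|)\le2\exp(u^2B_jW^2/8)\qquad(u>0).$$

If $e>0$, consider the probability measure with density $|U_j|/e$. Its KL divergence from the conditioned $\mu$ is at most $\ln(2/e)$. The Donsker–Varadhan inequality gives

$$\frac{\mathbb E_\omega|U_j\tilde f|}{e}\le\inf_{u>0}\left(\frac{\ln(4/e)}u+\frac{uB_jW^2}8\right)=W\sqrt{\frac{B_j\ln(4/e)}2}.$$

The function $x\sqrt{\ln(4/x)}$ increases on $(0,1]$, so

$$2\,|\mathbb E_\omega[U_jf]|\le W\theta_j\sqrt{2B_j\ln(4/\theta_j)}.\tag{6}$$

In Equation 4, use Equation 5 for $j<j_0$ and Equation 6 for $j\ge j_0$. Taking the supremum gives $W\le\sum_{j<j_0}\theta_jB_j+W/2$. Since $W\le n$ is finite, the claim follows. ∎

For Theorem 1, take $r_j=j$, $\theta_j=\min(1,C\rho^j)$ and $B_j=3(\Delta-1)^j$. The series in Equation 3 converges because $\rho\sqrt{\Delta-1}<1$. We can therefore choose $j_0$, and hence $W_0$, using only $\Delta$, $C$ and $\rho$. For the first part of Corollary 4, take $r_j=2^j$ for $j\ge1$. The terms of the series are then $O(\sqrt j\,2^{j(d/2-\kappa)})$.

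The remaining step is a standard PAC-Bayes argument. Let $\phi(h)=\overline L(h)-L(h,\hat{\mathbf Z})$ and $v=W_0^2(M+\lambda\beta)^2/(mn)$. Revealing the $mn$ variables in turn gives $\mathbb E\exp(u\phi(h))\le\exp(u^2v/8)$ for every real $u$. Averaging over $u\sim\mathcal N(0,2/v)$ gives $\mathbb E\exp(\phi(h)^2/v)\le\sqrt2$.

By Fubini's theorem and Markov's inequality, $\mathbb E_{h\sim\mathbb H}\exp(\phi(h)^2/v)\le2/\delta$ with probability at least $1-\delta$. On that event, Jensen's inequality and change of measure give

$$\frac{\big(\mathbb E_{h\sim\hat{\mathbb H}}\,\phi(h)\big)^2}{v}\le\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta$$

for all posteriors. This is Equation 2. ∎

## B Proof of Theorem 2

We first construct a field on nested blocks, and place the blocks in a graph at the end.

### B.1 The Construction

Fix integers $A\ge2$ and $c_0\ge1$, which the graph will determine. Blocks have levels $k\ge k_0$, where the constant $k_0$ is large enough for all the estimates below. Set

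$$N_k=A^{k^3},\quad\eta_k=k^{-2},\quad q_k=2^{16k^2},\quad K_k=\lfloor\eta_kN_k/16\rfloor,\quad D_k=k^4.$$

A *base block*, of level $k_0$, has $c_0N_{k_0}$ sites. A block of level $k>k_0$ consists of $N_k$ *children* of level $k-1$. The number $n_k$ of sites in a level-$k$ block satisfies $\ln n_k=\Theta(k^4)$ as $k\to\infty$.

Each level-$k$ block receives an *input* $(g,s)$, with $g\in\{\pm1\}$ and a *symbol* $s\in\{0,\dots,q_{k+1}-1\}$. We identify these symbols with the elements of the field $\mathbb F_{q_{k+1}}$. We omit the subscript $k$ when it is clear.

**Lemma 7.** *There are sets $\mathcal C_k(s)\subset\mathbb F_q^N$, one for each symbol $s$, with two properties. Any $2K$ coordinates of a uniform element of $\mathcal C_k(s)$ are independent and uniform. Words belonging to different symbols agree in at most $\eta N$ coordinates.*

*Proof.* Choose a uniform $N\times4K$ matrix $\mathbf G$ and independent uniform vectors $v_s$. Let $\mathcal C_k(s)=v_s+\operatorname{im}\mathbf G$. The first property can fail only if $\mathbf G^\top$ annihilates a nonzero vector of weight at most $2K$. This has probability at most $2^Nq^{2K}q^{-4K}$. The second can fail only if some $\mathbf Gx+v_s-v_{s'}$, with $s\ne s'$, has more than $\eta N$ zeros. This has probability at most $q_{k+1}^2q^{4K}2^Nq^{-\eta N}$. Both bounds tend to zero as $k$ grows. ∎

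We next define the latent integer of a block. Let

$$Q=3q_{k+1},\quad w=(D+1)Q,\quad R=4Dw,\quad T=2R,\quad a=5\sqrt{D/K}.$$

Note that

$$aT=N^{-1/2}\exp(O(k^2))\le1/2.\tag{7}$$

For $t\in\mathcal T\triangleq\{-T+1,\dots,T\}$, let $\operatorname{sg}(t)$ be $1$ if $t\ge1$ and $-1$ otherwise. The symbol *read from* $t$ is $\chi(t)\triangleq\lfloor(t\bmod Q)/3\rfloor$.

Let $\nu_s$ be the law of a sum of $D+1$ independent uniform elements of $\{0,\dots,Q-1\}$, conditioned to equal $3s+1$ modulo $Q$. It is supported in $[0,w]$. Any $D$ of the summands remain independent and uniform, so the first $D$ moments of $\nu_s$ do not depend on $s$. On $\mathcal T$, define

$$p(t\mid g,s)\triangleq\left(1+\frac{g\operatorname{sg}(t)}2\right)\left(\frac\eta{2T}+(1-\eta)\frac{\nu_s(t-R)+\nu_s(t+R)}2\right).\tag{8}$$

The second factor gives mass $1/2$ to each sign, so this is a probability distribution. It depends on $s$ only in the two *windows* $[R,R+w]$ and $[-R,-R+w]$. We use three further properties.

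* **(P1)** $p(t\mid g,s)\ge1/\Gamma$, where $\Gamma\triangleq4T/\eta=\exp(O(k^2))$.
* **(P2)** $\chi(t)=s$ with probability at least $1-\eta$, because $Q$ divides $R$.
* **(P3)** If $\chi(t)\ne\chi(t+1)$, then $p(t\mid g,s)=p(t+1\mid g,s)$ for every input.

For (P3), the hypothesis forces $t\equiv2\pmod3$. Hence $t$ and $t+1$ have the same sign, and neither is $1$ modulo $3$, where the $\nu_s$ terms are supported.

Given its input, a block is generated as follows.

1. Draw $t\sim p(\cdot\mid g,s)$.
2. In a base block, draw the $X_i\in\{\pm1\}$ independently with mean $at$, and stop.
3. Otherwise, let $s^*=\chi(t)$ with probability $1-\eta$, and let $s^*$ be a uniform symbol with probability $\eta$. Draw $(s_1,\dots,s_N)$ uniformly from $\mathcal C_k(s^*)$.
4. Independently of Step 3, draw independent $g_1,\dots,g_N\in\{\pm1\}$ with mean $at$. Generate the children independently, giving child $c$ the input $(g_c,s_c)$.

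The whole example is one block of an arbitrary level $k_*$. For $s\in\{0,1\}$, the law $\mathbb P_s$ gives it the input $(1,s)$.

### B.2 The Form of the Likelihood

A pinning $\sigma$ of a block has likelihood $F_\sigma(g,s)\triangleq\mathbb P(\sigma\mid g,s)>0$. We will show that a pinning carries appreciable information about $s$ only if it carries a fixed amount about $g$.

Call a function *simple* if it equals $(1+yg)\varphi(s)$, with $\varphi>0$ and $|y|\le1/2$, and one of the following holds:

* it is *closed*, meaning that $\varphi$ is constant;
* it is *open*, meaning that $\varphi$ is not constant and $|y|=1/2$.

Call $F$ *$\tau$-simple* if $F^\circ\le F\le\exp(\tau)F^\circ$ for some simple $F^\circ$. For a positive function $\Lambda$ on $\mathcal T$, write

$$F_\Lambda(g,s)\triangleq\sum_{t\in\mathcal T}p(t\mid g,s)\Lambda(t).$$

Maxima of such functions are taken over $\mathcal T$.

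**Lemma 8.** *If $\Lambda\le\xi\max\Lambda$ outside an interval of length at most $R/2$, where $\xi<1$, then $F_\Lambda$ is $\Gamma\xi$-simple.*

*Proof.* Let $F^\circ$ be the part of the sum that comes from the interval. If the interval misses both windows, then $F^\circ$ is simple and closed. If it meets a window, then $\operatorname{sg}$ is constant on it, so $F^\circ$ is simple with $|y|=1/2$. The interval contains the maximizer of $\Lambda$, so $F^\circ\ge\max\Lambda/\Gamma$ by (P1). The rest of the sum is at most $\xi\max\Lambda$. ∎

**Lemma 9.** *For any finite collection of numbers $y_c\in[-1,1]$, let $\Psi(t)=\prod_c(1+ay_ct)$ and $J=a^2\sum_cy_c^2$.*

1. *If $J\ge6D$, then $\Psi\le2^{-D}\max\Psi$ outside some pair of consecutive points of $\mathcal T$.*
2. *In all cases, $F_\Psi$ is $O(\Gamma2^{-D})$-simple.*

*Proof.* By Equation 7, on the real interval $[-T,T]$,

$$-4J\le(\ln\Psi)''\le-4J/9.$$

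At a point of $\mathcal T$ at distance $j$ from the maximizer, summing second differences gives

$$\Psi\le\exp\big(-2Jj(j-1)/9\big)\max\Psi.\tag{9}$$

If the maximizer has two neighbors, the smaller of their values is at most $\exp(-2J/9)\max\Psi$. Pairing the maximizer with its best neighbor proves the first claim.

For the second claim, suppose first that $Jw^2>1$. At distance more than $R/4=Dw$ from the maximizer, Equation 9 gives $\Psi\le\exp(-2D^2/9)\max\Psi\le2^{-D}\max\Psi$. Lemma 8 then applies.

Now suppose that $Jw^2\le1$. For real $x\in[-T+1,T]$, the lower bound on $(\ln\Psi)''$ gives $\Psi(x)\le\exp(J/2)\max\Psi$. Estimating each factor separately gives $|\Psi(x+\mathrm iu)|\le\Psi(x)\exp(2Ju^2)$. Hence $|\Psi|\le\exp(9)\max\Psi$ on the complex discs of radius $2w$ around $\pm R$.

By Cauchy's estimate, $\Psi$ differs on each window from a polynomial of degree $D$ by $O(2^{-D})\max\Psi$. The mean of that polynomial under the shifted $\nu_s$ does not depend on $s$. Therefore

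$$|F_\Psi(g,s)-F_\Psi(g,0)|=O(2^{-D})\max\Psi.$$

The function $(g,s)\mapsto F_\Psi(g,0)$ is simple and closed, and is at least $\max\Psi/\Gamma$. The claim follows. ∎

### B.3 Contraction at Each Level

**Lemma 10.** *Let $\sigma$ be any pinning of a level-$k$ block.*

1. *$F_\sigma$ is $\tau_k$-simple, where $\tau_k\triangleq2^{-D_k/2}$.*
2. *Let $k>k_0$. For any child $c$, the law of $(g_c,s_c)$ given $\sigma$ and the block's input changes by at most $3a_kT_k$ in total variation when that input is changed.*

*Proof.* We use induction on $k$. Write $\Lambda(t)=\mathbb P(\sigma\mid t)$, so that $F_\sigma=F_\Lambda$. In a base block, $\Lambda(t)$ is proportional to the product of $1+ax_it$ over the pinned values $x_i$, so Lemma 9 applies.

Let $k>k_0$. Let $F_c$ be the likelihood of the part of $\sigma$ in child $c$. By induction, it has a simple approximation $F_c^\circ=(1+y_cg)\varphi_c(s)$, and

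$$\prod_cF_c^\circ\le\prod_cF_c\le\exp(N\tau_{k-1})\prod_cF_c^\circ.\tag{10}$$

Call a quantity *negligible* if it is $\exp(-\Omega(k^4))$. Such quantities, which include $N\tau_{k-1}$, are $o(aT)$.

Conditioning on $\sigma$ reweights the joint law of $t$ and the children's inputs by $\prod_cF_c(g_c,s_c)$. Define the *ideal posterior* by using $\prod_cF_c^\circ(g_c,s_c)$ instead. By Equation 10, the two posteriors are negligibly far apart in total variation.

Under the ideal posterior, $g_c$ and $s_c$ are independent given $t$. The conditional mean of $g_c$ is $(at+y_c)/(1+aty_c)$, which is within $2aT$ of $y_c$. Thus the law of $(g_c,s_c)$ is within $aT$ of the product of a fixed law for $g_c$ and the law of $s_c$. For the second claim, it is therefore enough to show that the ideal posterior law of $s_c$ depends negligibly on the block's input. We distinguish two cases.

*Case 1: at least $K$ of the $F_c^\circ$ are open.* The ideal likelihood of $t$ factors as

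$$\Lambda^\circ(t)=\Psi(t)\,\Phi(\chi(t)),\qquad\Psi(t)=\prod_c(1+ay_ct),$$

where $\Phi(\chi(t))=\mathbb E[\prod_c\varphi_c(s_c)\mid t]$. The uniform resampling in Step 3 ensures that $\max\Phi/\min\Phi\le q_{k+1}/\eta$.

Here $J\ge a^2K/4\ge6D$. By Lemma 9, there is a pair of consecutive points outside which

$$\Lambda^\circ\le\xi\max\Lambda^\circ,\qquad\xi\triangleq2^{-D}q_{k+1}/\eta.$$

By Equation 10, the same holds for $\Lambda$ with $2\xi$ in place of $\xi$. Since $2\Gamma\xi\le\tau_k$, Lemma 8 proves the first claim.

For every input, (P1) shows that the ideal posterior puts mass at most $\Gamma\xi$ outside the pair. This is negligible. Given that $t$ lies in the pair, the law of $\chi(t)$ does not depend on the input: either $\chi$ is constant on the pair, or the two prior weights are equal by (P3). Finally, the ideal posterior law of $s_c$ given $t$ depends only on $\chi(t)$. This proves the second claim.

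*Case 2: fewer than $K$ of the $F_c^\circ$ are open.* By Lemma 7, the symbols of the open children and of any one further child are independent and uniform given $t$. The ideal posterior law of $s_c$ is therefore proportional to $\varphi_c$, whatever the input. This proves the second claim.

For the first claim, we must prevent the children's errors from accumulating. Write

$$\mathbb E[F_c(g_c,s)\mid t]=m_c(t)\big(1+u_c(t,s)\big),$$

where $u_c(t,\cdot)$ has mean zero under the uniform law. Then $m_c(t)$ is proportional to $1+a\bar y_ct$ for some $\bar y_c\in[-1,1]$. For closed children, $|u_c|\le2\tau_{k-1}$. We have

$$\Lambda(t)=\prod_cm_c(t)\cdot\mathbb E\Big[\prod_c\big(1+u_c(t,s_c)\big)\Bigm|t\Big].$$

The product over open children is nonnegative and has mean one. Expand the product over closed children as a sum over subsets. By $2K$-wise independence, subsets of size between $1$ and $K$ contribute zero. Larger subsets contribute at most

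$$\sum_{j>K}(2N\tau_{k-1})^j\le2^{-K}$$

in absolute value. Thus $\Lambda$ is proportional to $\prod_c(1+a\bar y_ct)$, up to a factor $1\pm2^{-K}$. By Lemma 9, $F_\Lambda$ is $O(\Gamma2^{-D}+2^{-K})$-simple, and this error is below $\tau_k$. ∎

Let $\epsilon_k$ be the largest change in $\mathbb P(X_i=1\mid\sigma,g,s)$ caused by changing the input of a level-$k$ block, over all pinnings $\sigma$ and unpinned sites $i$ of that block. If $i$ lies in child $c$, this probability is the posterior average, over $(g_c,s_c)$, of the corresponding probability for the child. Lemma 10 therefore gives $\epsilon_k\le3a_kT_k\,\epsilon_{k-1}$. By Equation 7,

$$\epsilon_k\le n_k^{-1/2}\exp(O(k^3))=n_{k+1}^{-1/2+o(1)}.\tag{11}$$

Now consider the whole field under any $\mathbb P_\alpha$. Given its input, a block is independent of all sites outside it. Changing the pinned values outside a level-$k$ block can only reweight that input. It therefore changes the conditional law of a site inside by at most $\epsilon_k$. Also, every conditional probability of an unpinned $X_i$ is an average of numbers $(1\pm at)/2\in[1/4,3/4]$. Together with Equation 1, this gives

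$$\epsilon(r)\le\epsilon_k\quad\text{and}\quad\theta(r)\le4\epsilon_k\quad\text{if all level-}k\text{ blocks have diameter less than }r.\tag{12}$$

### B.4 The Predictor

In each base block, let $\hat t$ be the point of $\mathcal T$ nearest to the mean of its bits divided by $a$. Estimate the block's symbol by $\chi(\hat t)$. By Hoeffding's inequality, $\hat t\ne t$ with probability at most $2\exp(-Na^2/8)\le\eta$. By (P2), the estimate is wrong with probability at most $2\eta_{k_0}$. Let $\operatorname{dec}(\mathbf x)$ be the string of these estimates, indexed by base blocks.

Define the sets of noiseless strings by $\mathcal S_{k_0}(s)=\{s\}$ and

$$\mathcal S_k(s)=\bigcup_{(s_1,\dots,s_N)\in\mathcal C_k(s)}\mathcal S_{k-1}(s_1)\times\cdots\times\mathcal S_{k-1}(s_N).$$

We measure distances between strings by the fraction of differing entries. Take $k_0$ large enough that $\zeta\triangleq\sum_{k\ge k_0}\eta_k\le1/400$.

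By Lemma 7 and induction, the sets $\mathcal S_k(s)$ for different symbols are at distance at least $\prod_{j>k_0}(1-\eta_j)\ge1-\zeta$. On the other hand, a block has $s^*=s$ with probability at least $1-2\eta_k$. Given any input $(g,s)$, the expected distance from its decoded string to $\mathcal S_k(s)$ thus grows by at most $2\eta_k$ at level $k$. It is therefore at most $2\zeta$.

Let $u(\mathbf x)$ be the distance from $\operatorname{dec}(\mathbf x)$ to $\mathcal S_{k_*}(0)$. Markov's inequality and the triangle inequality give

$$\mathbb P_0\{u\le1/4\}\ge1-8\zeta\ge0.98,\qquad\mathbb P_1\{u\ge1/2\}\ge1-8\zeta\ge0.98.$$

Let $f$ be $4u-1$ clipped to $[0,1]$, and set $h_i(\mathbf x)=\mathbb 1\{i\le nf(\mathbf x)\}$. Changing one input changes at most one decoded symbol, and so changes $nf$ by at most $4n_{k_0}$. Hence $h$ has uniform collective stability $\beta=4n_{k_0}+1$, which does not depend on $k_*$. Since every label is zero, $L(h,\mathbf Z)=\lfloor nf(\mathbf X)\rfloor/n$. This proves the second assertion of Theorem 2.

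### B.5 The Graph

It remains to give the blocks nearly the smallest diameters that the degree allows. In this subsection, $\log$ has base $\Delta-1$.

**Lemma 11.** *For every $\gamma>0$, there are constants $A,c_0,C_0$ with the following property. For every $j_*$, some connected graph on $[A]^{j_*}\times[c_0]$ has degree at most $\Delta$, and any two vertices whose words differ only in the last $j$ letters are within distance $(1+\gamma)j\log A+C_0$.*

*Proof.* For large even $v$, there are $\Delta$-regular graphs on $v$ vertices with diameter $(1+o(1))\log v$ [4]. Fix an integer $z>2/\gamma$. In such a graph, greedily choose $\Omega_{z,\Delta}(v)$ edges at pairwise distance at least $z$, and subdivide each once. The diameter becomes at most $(1+1/z+o(1))\log v$. Taking $v$ large, we obtain a graph $H$ and an integer $A_0\ge2$ such that $H$ has at least $4A_0$ vertices of degree two and

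$$\operatorname{diam}(H)+1\le(1+\gamma)\log A_0.$$

Let $c_0=|H|$ and $A=A_0^2$, and regard letters as pairs in $[A_0]^2$. Join the word $(u_1,\dots,u_{j_*-1},(x,y))$ to the word $((x',y'),u_1,\dots,u_{j_*-1})$ whenever $x'=x$ or $y'=y$. Each word has fewer than $4A_0$ neighbors. We can rewrite the last $j$ letters in $2j$ steps: rotate them to the front while rewriting their first components, then rotate them back while rewriting their second components.

Now replace each word by a copy of $H$, attaching its edges to distinct vertices of degree two. The degree is at most $\Delta$. A walk of $2j$ steps becomes a walk of length at most $2j(\operatorname{diam}(H)+1)+\operatorname{diam}(H)$. ∎

Let $j_k=\sum_{i=k_0}^ki^3$ and $j_*=j_{k_*}$. A level-$k$ block consists of the vertices whose words agree outside the last $j_k$ letters. Its diameter in the graph is at most

$$d_k\triangleq(1+\gamma)\log n_k+C_0.$$

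If $d_k<r\le d_{k+1}$ with $k<k_*$, Equations 11 and 12 give

$$\epsilon(r),\ \theta(r)\le4\,n_{k+1}^{-1/2+o(1)}\le(\Delta-1)^{-\frac{r}{2(1+\gamma)}+o(r)},$$

uniformly in $k_*$ and $\alpha$. Both coefficients vanish for $r>d_{k_*}$, and $d_{k_0}$ is a constant. Choose $\gamma$ so that $(\Delta-1)^{-1/(2+2\gamma)}<\rho$. Both coefficients are then at most $C\rho^r$ for all $r$, which completes the proof of Theorem 2. ∎

For the second part of Corollary 4, take $A=2^d$ and $c_0=1$, and let the blocks be nested dyadic cubes. Their diameters are at most $d\,n_k^{1/d}$. Equations 11 and 12 then bound both coefficients by $r^{-d/2+o(1)}$. ∎

## C Proof of Proposition 3

Take the complete rooted tree of depth $H$ in which each internal vertex has $\Delta-1$ children. Give each edge the Ising weight $\exp(bz_iz_j)$, where $\tanh b=1/(\Delta-1)$. Flipping the root changes the expected number of positive spins by

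$$\sum_{r=0}^H(\Delta-1)^r\tanh^rb=H+1.$$

Hence $W\ge H+1$.

To bound $\theta$, we use an information-contraction argument in the style of [11]. Fix a pinning and re-root the tree at an unpinned site $i$. Only the unpinned component of $i$ matters, and on it the field is a tree-indexed Markov chain.

Consider one edge. Let $a$ and $a'$ be the probabilities that the child is positive, given a positive and a negative parent, respectively. Set $x=\sqrt{a(1-a')}$ and $x'=\sqrt{a'(1-a)}$. Then $x/x'=\exp(2b)$ and $x+x'\le1$, so $x-x'\le\tanh b$. Also $a-a'=x^2-x'^2$.

For $p,q\ge0$, let $u=ap+(1-a)q$ and $u'=a'p+(1-a')q$. By Cauchy–Schwarz,

$$\sqrt u\ge x\sqrt p+x'\sqrt q,\qquad\sqrt{u'}\ge x'\sqrt p+x\sqrt q.$$

Since $u-u'=(x^2-x'^2)(p-q)$, it follows that

$$|\sqrt u-\sqrt{u'}|\le(x-x')\,|\sqrt p-\sqrt q|.$$

Now consider the two laws of the distant descendants of a vertex, given its two possible spins. By the last inequality, passing from a child to its parent multiplies their squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ by at most $\tanh^2b$. This squared distance is at most $2$, is subadditive over independent branches, and dominates the squared total variation distance. Therefore, for $r\ge1$,

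$$\theta(r)^2\le2\Delta(\Delta-1)^{r-1}\tanh^{2r}b\le3(\Delta-1)^{-r}.\qquad∎$$
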